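# How Much of DPO's Misspecification Can Be Fixed, and Why No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) can miss the RLHF policy when the true reward lies off the manifold of rewards expressible by the policy class. AuxDPO repairs this as the KL coefficient $\beta$ tends to infinity. We determine how far any efficient repair can go at finite $\beta$. Let $M$ be the range of the part of the reward that the class cannot express, and put $q=\sqrt{2/(\pi e)}\,M/\beta$. For linear Gaussian policies, and for regular autoregressive policies with long responses, there is a sharp computational threshold at $q=1$. Below it, $T$ rounds of AuxDPO obtain a fraction $1-q^{2T}$ of the RLHF gain, up to a correction that vanishes with the response length. Above it, obtaining any fixed positive fraction is NP-hard, even when the reward is known. For Gaussian responses of fixed dimension and bounded rewards, we also determine the optimal polynomial-time regret exactly at every $\beta$. It has order $(\sqrt{2/(\pi e)}\,M-\beta)_+^2/M$.

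## 1 Introduction

Preference-based alignment seeks the policy in a given class that maximizes expected reward minus $\beta$ times the KL divergence from a base policy. DPO (Rafailov et al., 2023) replaces this problem by supervised learning, using an identity that holds for tabular classes.

Gopalan, Chowdhury and Banerjee (2025) showed what goes wrong for parametric classes. DPO projects the true reward onto a low-dimensional manifold, and the resulting policy can be worse than the base policy. Their algorithm, AuxDPO, adds auxiliary variables that absorb the part of the reward lying off the manifold. Its guarantee requires $\beta$ to exceed an unspecified, instance-dependent value, so that the policy barely moves.

This leaves the main question open. How much misspecification can be repaired at a given $\beta$? And where AuxDPO stops working, could another loss or a full reinforcement learning stage do better?

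We answer both questions by taking responses to be long instead of taking $\beta$ to be large. The score of a long response is nearly Gaussian, while the reward may remain an arbitrary nonlinear function of the response. Our contributions are as follows.

1. **A global guarantee.** Suppose the reward is at sup-norm distance less than $\sqrt{\pi e/8}\,\beta\approx1.033\,\beta$ from the implicit reward manifold. Then repeated AuxDPO converges geometrically to the best policy in the class (Theorem 3). The rate is dimension-free and is exact for Gaussian classes.

2. **Hardness at the same constant.** At any larger distance, it is NP-hard to distinguish a class containing a policy with constant gain from one in which all gains are negligible (Theorem 8). This applies to two-stage RLHF with a perfect reward model.

3. **The exact cost beyond the threshold.** For Gaussian classes we give a variational formula for the best polynomial-time regret, with a matching algorithm and hardness proof, and evaluate it up to absolute constants (Theorem 9). With only two responses per prompt, no positive level of misspecification can be repaired in the worst case (Proposition 10).

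**Related work.** Shi et al. (2025) compare DPO and RLHF under misspecification, assuming that each objective is optimized exactly. We identify when that assumption can be met efficiently. Natural policy gradient (Kakade, 2001) and its regression form (Gao et al., 2024) are well studied. Under function approximation, its standard guarantees contain an approximation-error term (Agarwal et al., 2021). Hong et al. (2026) study KL-regularized learning under pointwise misspecification, and Shu et al. (2026) compare forward and reverse KL projections when likelihood ratios are near one. We know of no earlier sharp threshold for reaching the best policy in the class.

Several tools come from elsewhere. Second-order bounds for Gaussian smoothing, with slabs as extremizers, appear in Levine et al. (2020). Our long-response estimate is a quantitative form of Le Cam's local asymptotic normality. The exact rate of gradient descent is due to Taylor, Hendrickx and Glineur (2018). Our reduction uses the Label Cover subspace of Guruswami et al. (2012) and Briët, Regev and Saket (2015), and matching a semidefinite relaxation to a hardness gadget follows Raghavendra (2008). The main new construction is a family of gadgets that reaches all the way to the concavity threshold.

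## 2 Preliminaries

Prompts $s$ come from a finitely supported distribution $\rho$. Policies $\pi_\theta$ are indexed by $\theta\in\Theta\subseteq\mathbb R^d$, and $\pi_0$ is the base policy. Preferences follow the Bradley–Terry–Luce model with reward $r^*$. The implicit reward and the RLHF objective are
$$r^\beta_\theta=\beta\log\frac{\pi_\theta}{\pi_0},\qquad J(\theta)=\mathbb E_{\rho,\pi_\theta}[r^*-r^\beta_\theta].$$
Let $J^*=\sup_\Theta J$. The *gain* of $\theta$ is $J(\theta)-J(0)$ and its *regret* is $J^*-J(\theta)$. The Fisher matrix $F(\theta)$ is averaged over prompts. We write $Z$ for a standard Gaussian, $\varphi,\Phi$ for its density and distribution function, and $c,C$ for positive absolute constants.

The reward is **$M$-misspecified** if, up to a function of the prompt,
$$r^*=r^\beta_{\bar\theta}+\xi,\qquad 0\le\xi\le M,$$
for some $\bar\theta$. Equivalently, it is within sup-norm distance $M/2$ of the implicit reward manifold. Every reward with values in $[0,M]$ qualifies, with $\bar\theta=0$. Up to a constant,
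$$J(\theta)=\mathbb E_{\rho,\pi_\theta}[\xi]-\beta\,\mathbb E_\rho D_{\rm KL}(\pi_\theta\|\pi_{\bar\theta}).\tag{1}$$
Throughout, $M,\beta>0$ and
$$\kappa=2\varphi(1)=\sqrt{2/(\pi e)},\qquad q=\kappa M/\beta.$$

**Gaussian classes.** Responses lie in $\mathbb R^k$, $\Theta=\mathbb R^d$, and $\pi_\theta(\cdot|s)=N(A_s\theta,I)$. We assume $F=\mathbb E_\rho A_s^\top A_s\succ0$.

**Regular autoregressive classes.** A response consists of $H$ tokens from a finite vocabulary, and $\Theta$ is the closed unit ball. The functions $\ell_i(\theta)=\log\pi_\theta(a_i|s,a_{<i})$ are $C^3$. The class is *$L$-regular*, for $L\ge2$, if the following hold for all prompts, all $\theta,\theta'\in\Theta$ and all unit vectors $v$.

- **(R1)** $\mathbb E_{\pi_{\theta'}}|\partial_v^j\ell_i(\theta)|^4\le L^4$ for all $i$ and $j=1,2,3$.
- **(R2)** $\mathbb E_\rho D_{\rm KL}(\pi_\theta\|\pi_{\theta'})\ge H|\theta-\theta'|^2/L$.
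- **(R3)** $\operatorname{Var}_{\pi_\theta}\big(\sum_i\mathbb E[(\partial_v\ell_i(\theta))^2\mid a_{<i}]\big)\le LH$.

These conditions express smoothness, identifiability and averaging of information along the response. They allow nonlinear logits and dependent tokens. They also allow $d\gg H$: independent tokens in $\{\pm1\}^d$ with law proportional to $e^{\langle\theta,a_i\rangle}$ have $L=O(1)$. For regular classes we assume $|\bar\theta|\le L/\sqrt H$.

**AuxDPO.** Starting from $\theta_0=0$, a round at $\theta_t$ linearizes the implicit reward as
$$\bar r_\theta=r^\beta_{\theta_t}+\beta\nabla\log\pi_{\theta_t}^\top(\theta-\theta_t).$$
It minimizes the population DPO loss of $\bar r_\theta+\delta$ over $\theta$ and $\delta$, subject to $\mathbb E_{\rho,\pi_{\theta_t}}[\delta\,\nabla\log\pi_{\theta_t}]=0$. The first round is the procedure analyzed by Gopalan et al. For Gaussian classes the linearization is exact up to a function of the prompt.

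For any comparison distribution of full support, the loss is minimal exactly when $\bar r_\theta+\delta=r^*$ up to a function of the prompt. Multiplying this identity by the score and taking expectations gives
$$\theta_{t+1}=\theta_t+\beta^{-1}F(\theta_t)^{-1}\nabla J(\theta_t).\tag{2}$$

**Algorithms.** An algorithm is given the policy class and may evaluate $r^*$. It must return a member of the class and succeed with probability at least $2/3$. Upper bounds count real arithmetic operations and calls to the policy and reward. Hard instances are explicit and rational, with $\beta,M$ fixed rational numbers.

## 3 Fixing DPO below the Threshold

### 3.1 Global Geometry of RLHF Optimization

For $\xi:\mathbb R^k\to[0,M]$, define
$$g_\xi(x)=\mathbb E\,\xi(x+Z),\qquad f_\xi(x)=g_\xi(x)-\tfrac\beta2|x|^2.$$
Smoothing bounds the curvature of $g_\xi$, and the curvature cannot stay near that bound along an interval.

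**Lemma 1 (Curvature of a smoothed reward).** *We have $\|\nabla^2g_\xi\|\le\kappa M$. Moreover, if $q\le2$, then for all $x,y$,*
$$f_\xi(y)\le f_\xi(x)+\nabla f_\xi(x)^\top(y-x)+C(\kappa M-\beta)_+^2/M.\tag{3}$$

For Gaussian classes, (1) and Lemma 1 give
$$-(1+q)\beta F\preceq\nabla^2J\preceq-(1-q)\beta F.\tag{4}$$
The same constant governs every regular architecture.

**Proposition 2 (Long responses).** *Consider an $L$-regular class with $q<1$, $0<\epsilon<1$ and $H\ge(L/\epsilon)^C$. Whenever $|\theta|,|\theta'|\le10L^4/\sqrt H$,*
$$-(1+q+\epsilon)\beta F(\theta')\preceq\nabla^2J(\theta)\preceq-(1-q-\epsilon)\beta F(\theta').$$

No smoothness or token-wise additivity of $\xi$ is required.

### 3.2 The Guarantee for AuxDPO

**Theorem 3 (AuxDPO below the threshold).** *Let the reward be $M$-misspecified with $q<1$.*

*(i) For Gaussian classes, $J$ has a unique stationary point, and*
$$J(\theta_T)-J(0)\ge(1-q^{2T})\,\big(J^*-J(0)\big).$$
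*The factor cannot be improved for any $q$ or $T$.*

*(ii) For $L$-regular classes, the inequality holds with $q+\epsilon$ in place of $q$, provided $0<\epsilon<1-q$ and $H\ge(L/\epsilon)^C$.*

For example, when $M=\beta$, one round obtains more than 76% of the RLHF gain in a Gaussian class. Part (i) also makes the local reward equivalence classes of Gopalan et al. global. For $q<1$, the policy $\pi_\theta$ is optimal if and only if $r^*-r^\beta_\theta$ is orthogonal to the score at $\theta$.

**Proposition 4 (Running time).** *Under either part of Theorem 3, a sampled version of (2) attains regret $\eta$ in polynomial time. The polynomial is in $d$, $\beta/\eta$ and $1/(1-q-\epsilon)$, together with $H,L$ in part (ii). In part (i), take $\epsilon=0$ and replace $H,L$ by $k,|\bar\theta|,\max_s\|A_s\|$, measured in coordinates with $F=I$.*

**Remark 5 (Comparisons suffice).** Proposition 4 needs only unbiased estimates of $\Delta=r^*(s,a)-r^*(s,a')$ with second moment $O(1+\Delta^2)$. Inverse binomial sampling (DeGroot, 1959) supplies them, at the price of a polynomial dependence on $1/\beta$.

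Repeat the comparison until both responses have won, and let $N,N'$ be their first winning times. Put
$$Y=\sum_{j<N'}1/j-\sum_{j<N}1/j.$$
If $a$ wins with probability $p$, then $\mathbb E\sum_{j<N}1/j=\sum_{j\ge1}(1-p)^j/j=-\log p$. Hence $\mathbb EY=\Delta$. The second-moment bound follows from the concavity of $(1+\log x)^2$ on $[1,\infty)$. The expected number of labels is at most $3+e^{|\Delta|}$.

**Remark 6 (DPO itself has no safe range).** Take $\pi_\theta=N(\theta,1)$ on two prompts, with rewards $M\mathbf 1\{a>0\}$ and $\frac M2\mathbf 1\{a<0\}$. Draw both compared responses from $\pi_0$, and choose
$$\frac{\tanh(M/2)}{\tanh(M/4)}<\frac{\rho_2}{\rho_1}<2.$$
The DPO loss is convex. Its derivative at zero is a positive multiple of $\rho_2\tanh(M/4)-\rho_1\tanh(M/2)>0$, so its minimizer is negative. The expected reward is $(\rho_1-\rho_2/2)M\Phi(\theta)$ plus a constant. Thus DPO lowers the reward for every $M,\beta>0$.

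## 4 Why No Efficient Fix Goes Further

### 4.1 Hardness above the Threshold

Loss of concavity does not by itself imply hardness, since a direction of positive curvature can be found by an eigenvalue computation. We need a gain that cannot be recovered from first and second moments.

A *gadget* is a finitely supported random pair $(j,X)$ with $X\in\mathbb R^k$, together with a reward $\xi_j:\mathbb R^k\to[0,M]$ for each type $j$. Let $m_j$ and $\Sigma_j$ be the conditional mean and covariance of $X$ given $j$. Its *value* and *Gaussian value* are
$$U=\mathbb Ef_{\xi_j}(X),\qquad W=\sup_{\alpha,\lambda\in\mathbb R}\mathbb Ef_{\xi_j}\big(\alpha m_j+\lambda\Sigma_j^{1/2}Z\big).$$

**Proposition 7 (Gadgets down to the threshold).** *If $q>1$, there is a gadget with $k=1$, one type and $\mathbb EX=0$ such that*
$$W=f_\xi(0),\qquad U-W\ge c(\kappa M-\beta)^2/M.$$

*Proof.* By scaling, take $M=1$. For $0<u\le1/2$, let $\xi(a)=\mathbf 1\{|a-u|>1\}$. Write $g=g_\xi$ and $\psi(x)=x\varphi(x)$. Differentiation gives
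$$\beta_u:=g''(0)=\psi(1+u)+\psi(1-u),$$
$$g'''(0)=-\frac{d\beta_u}{du}=(2u+u^2)\varphi(1+u)+(2u-u^2)\varphi(1-u)\in[u/3,\,2u].$$
So $\beta_u$ decreases continuously from $\kappa$, and $\kappa-\beta_u\le u^2$.

*Case $\beta_{1/2}\le\beta<\kappa$.* Choose $u$ with $\beta_u=\beta$. For $w\ge0$ and $y=(1+w)^{-1/2}$,
$$\mathbb Eg(\sqrt wZ)=2-\sum_{b=1\pm u}\Phi(by),\qquad \frac d{dw}\mathbb Eg(\sqrt wZ)=\frac12\sum_{b=1\pm u}by^3\varphi(by).$$
Since $b^2\le3$, each term $by^3\varphi(by)$ increases on $y\in(0,1]$. The derivative is therefore at most $\beta/2$, which proves $W=f_\xi(0)$.

Let $X=2x$ with probability $1/3$ and $X=-x$ otherwise, where $x=u/9$. Then $\mathbb EX=0$, $\mathbb EX^3=2x^3$ and $\mathbb EX^4=6x^4$. Also $|g''''|\le\frac12\mathbb E|Z^4-6Z^2+3|\le\frac12\sqrt{24}<3$. As $f_\xi''(0)=0$, Taylor's theorem gives
$$U-W\ge\frac{ux^3}9-\frac{3x^4}4=\frac{u^4}{4\cdot9^4}\ge c(\kappa-\beta)^2.$$

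*Small $\beta$.* Let $D=\beta^{-1/2}$, let $\xi=\mathbf 1\{D-1\le|a|\le D+1\}$, and let $X=\pm D$ uniformly. By the mean value theorem,
$$\frac d{dw}\mathbb Eg_\xi(\sqrt wZ)=y^2\big[\psi((D-1)y)-\psi((D+1)y)\big]\le\frac{2\sup_{x\ge0}x^3|\psi'(x)|}{(D-1)^3}.$$
For $\beta$ below an absolute constant, this is at most $\beta/2$. Then $W=f_\xi(0)$ and
$$U-W\ge\Pr(|Z|\le1)-\Pr(|Z|\ge D-1)-\tfrac12\ge\tfrac1{10}.$$

*Remaining $\beta$.* These values are bounded away from zero. Take the first gadget with $u=1/2$ and multiply its reward by $\beta/\beta_{1/2}$. This multiplies $f_\xi$ by the same factor. ∎

The shift $u$ gives up curvature of order $u^2$ and creates a cubic term of order $u$. A skewed $X$ profits from that term, while a centered Gaussian cannot.

**Theorem 8 (Hardness above the threshold).** *Fix $\beta,M$ with $q>1$, and put $\gamma=c(\kappa M-\beta)^2/M$. For every $0<\epsilon<\gamma$, it is NP-hard to distinguish*
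$$J^*-J(0)\ge\gamma\qquad\text{from}\qquad J^*-J(0)\le\epsilon,$$
*even for an explicitly given reward with values in $[0,M]$. This holds for:*

*(i) Gaussian classes with $k=1$;*

*(ii) $L$-regular linear softmax classes with binary tokens and $H\ge L^{C'}$, for any prescribed constant $C'$. Here $L$ and $H$ are polynomial in the input size.*

The gain of a returned policy can be estimated by sampling. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method guarantees a fixed positive fraction of the RLHF gain for any $q>1$. For every $q<1$, a single round of AuxDPO does.

### 4.2 The Optimal Regret at Every $\beta$

Define $\Gamma_k(\beta,M)=\sup(U-W)$, with the supremum over all gadgets in dimension $k$.

**Theorem 9 (Exact cost of misspecification).** *Fix $k,\beta,M$ and $\epsilon>0$. Consider Gaussian classes with rewards in $[0,M]$.*

*(i) A randomized polynomial-time algorithm has regret at most $\Gamma_k+\epsilon$ on every instance.*

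*(ii) No such algorithm guarantees regret $\Gamma_k-\epsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(iii) With constants independent of $k$,*
$$c\,\frac{(\kappa M-\beta)_+^2}{M}\le\Gamma_k(\beta,M)\le C\,\frac{(\kappa M-\beta)_+^2}{M}.$$

*(iv) If $q\le2$, every fixed point of AuxDPO has regret at most $C(\kappa M-\beta)_+^2/M$.*

For $1<q\le2$, the fixed points of AuxDPO are thus within a constant factor of the best efficient guarantee. The positive results do need an assumption such as long responses.

**Proposition 10 (Short responses have no threshold).** *Fix any $\beta,M,\epsilon>0$. Let $a\in\{0,1\}$, $r^*(s,a)=Ma$ and $\pi_\theta(1|s)=\sigma(\langle\theta,x_s\rangle)$, where $\sigma$ is the sigmoid. It is NP-hard to distinguish the case where $J^*$ is within $\epsilon$ of the tabular optimum from the case $J^*-J(0)\le\epsilon$, whenever these cases are disjoint.*

**Remark 11 (Scope).** The lower bounds are worst-case and concern algorithms that return a policy in the given class. The exponent $C$ in the response-length condition is not optimized, and we do not claim that deployed models meet that condition. The exact formula $\Gamma_k$ is proved only for Gaussian classes.

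## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.
- J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. *FOCS*, 2015. arXiv:1412.4413.
- M. DeGroot. Unbiased sequential estimation for binomial populations. *Ann. Math. Statist.*, 1959.
- Z. Gao et al. REBEL: Reinforcement learning via regressing relative rewards. *NeurIPS*, 2024.
- A. Gopalan, S. R. Chowdhury, D. Banerjee. Why DPO is a misspecified estimator and how to fix it. arXiv:2510.20413, 2025.
- V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *SODA*, 2012.
- C. Heyde, B. Brown. On the departure from normality of a certain class of martingales. *Ann. Math. Statist.*, 1970.
- H. Hong, Z. Wang, Q. Gu, H. Wang. Online KL-regularized reinforcement learning with function approximation under misspecification. arXiv:2606.06053, 2026.
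- S. Kakade. A natural policy gradient. *NeurIPS*, 2001.
- A. Levine, A. Kumar, T. Goldstein, S. Feizi. Tight second-order certificates for randomized smoothing. arXiv:2010.10549, 2020.
- R. Rafailov et al. Direct preference optimization. arXiv:2305.18290, 2023.
- P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
- R. Shi et al. Understanding the performance gap in preference learning. arXiv:2505.19770, 2025.
- Y. Shu et al. Reference-sampled Boltzmann projection for KL-regularized RLVR. arXiv:2605.02469, 2026.
- A. Taylor, J. Hendrickx, F. Glineur. Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. *JOTA*, 2018.

## A Missing Proofs

### A.1 Proof of Lemma 1

Take $M=1$. The restriction of $g_\xi$ to a line is the one-dimensional smoothing of a $[0,1]$-valued function, so assume $k=1$. Let $K(z)=(z^2-1)\varphi(z)$. Its positive and negative parts each have integral $\kappa$, and $g_\xi''(x)=\int\xi(x+z)K(z)\,dz$. This proves the Hessian bound, and also (3) for $q\le1$.

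Let $0<D\le1$. For $z\in[1,1+D]$,
$$K(z)\ge\varphi(2)(z-1),\qquad K(z-D)\le-\varphi(2)(1+D-z).$$
Cancellation on this interval gives
$$g_\xi''(x)+g_\xi''(x+D)\le\int\big(K(z)+K(z-D)\big)_+dz\le2\kappa-\varphi(2)D^2/4.$$
By translation and reflection, take the two points in (3) to be $0$ and $y>0$. Integrate the last bound over $[0,y/4]$ with $D=\min(y/4,1)$. Since $\kappa-g_\xi''\ge0$, we get $\int_0^{y/2}(\kappa-g_\xi'')\ge cyD^2$. Taylor's formula with integral remainder now gives, for $\tau=\kappa-\beta>0$ and an absolute $c_1>0$,
$$f_\xi(y)-f_\xi(0)-yf_\xi'(0)\le\tau y^2/2-c_1y^2\min(y^2,1).$$
If $\tau\le2c_1$, the right side is at most $\tau^2/(16c_1)$. Otherwise, use $|g_\xi'|\le1$ and $\beta\ge\kappa/2$ to bound the left side by $1+y-\kappa y^2/4\le C\tau^2$. ∎

### A.2 Proof of Proposition 2

Use coordinates $h=\sqrt H\theta$, with $|h|\le10L^4$ and $|\bar h|\le L$. In this proof $O(\cdot)$ hides fixed powers of $L$. Fix a prompt and a unit vector $v$, and take expectations under $\pi_h$. Put
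$$\ell=\sum_i\ell_i,\quad X_i=\partial_v\ell_i,\quad S_v=\sum_iX_i,\quad V=\sum_i\mathbb E[X_i^2\mid a_{<i}],\quad\mathcal I=\mathbb ES_v^2.$$

*Moments.* The $X_i$ are martingale differences, and $\|\partial_v^j\ell_i\|_4\le LH^{-j/2}$. Hence $\mathcal I\le L^2$, and Burkholder's inequality gives $\|S_v\|_4=O(1)$. By (R3), $\|V-\mathcal I\|_2=O(H^{-1/2})$.

The conditional mean of $\partial_v^2\ell_i$ is $-\mathbb E[X_i^2\mid a_{<i}]$. So $\partial_v^2\ell+V$ is a sum of martingale differences, with $L^2$ norm at most $LH^{-1/2}$. Therefore
$$\|\partial_v^2\ell+\mathcal I\|_2=O(H^{-1/2}).\tag{5}$$
Expanding the cube one increment at a time gives
$$\mathbb ES_v^3=\sum_i\mathbb EX_i^3+3\,\mathbb E[S_v(V-\mathcal I)]=O(H^{-1/2}).$$
Let $|u|=O(1)$. By polarization, $\mathbb E[S_uS_v^2]=O(H^{-1/2})$, and $\partial_u\partial_v\ell$ is within $O(H^{-1/2})$ of a constant in $L^2$. It follows that
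$$\partial_u\mathcal I=\mathbb E[S_uS_v^2]+2\,\mathbb E[S_v\,\partial_u\partial_v\ell]=O(H^{-1/2}).$$
Thus $F$ varies by $O(H^{-1/2})$ in operator norm on the ball. By (R1) and (R2),
$$(2/L)I\preceq F(h)\preceq L^2I.\tag{6}$$

*Reward term.* Let $\Lambda=\partial_v^2\pi_h/\pi_h=S_v^2+\partial_v^2\ell$, so that $\mathbb E\Lambda=0$. Since $0\le\xi\le M$, (5) gives
$$|\partial_v^2\mathbb E\xi|=|\mathbb E[\xi\Lambda]|\le M\,\mathbb E\Lambda_-\le M\,\mathbb E(\mathcal I-S_v^2)_++M\cdot O(H^{-1/2}).$$
For $\mathcal I>0$, the martingale central limit theorem of Heyde and Brown (1970) states that
$$\sup_x\big|\Pr(S_v\le x\sqrt{\mathcal I})-\Phi(x)\big|\le C\left(\frac{\sum_i\mathbb EX_i^4+\mathbb E(V-\mathcal I)^2}{\mathcal I^2}\right)^{1/5}.$$
The function $(1-z^2)_+$ has total variation $2$ and Gaussian mean $\kappa$. Using $\mathcal I^{3/5}=O(1)$, we obtain
$$|\partial_v^2\mathbb E\xi|\le\kappa M\mathcal I+M\cdot O(H^{-1/5}).$$
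This bound also holds when $\mathcal I=0$.

*KL term.* Direct differentiation gives
$$\partial_v^2D_{\rm KL}(\pi_h\|\pi_{\bar h})=\mathcal I+\mathbb E\big[\Lambda(\ell(h)-\ell(\bar h))\big].$$
Let $u=h-\bar h$. By Taylor's formula, (R1) and (5), $\ell(h)-\ell(\bar h)$ equals $S_u$ plus a constant, up to $O(H^{-1/2})$ in $L^2$. We also have $\|\Lambda\|_2=O(1)$ and $\mathbb E[\Lambda S_u]=O(H^{-1/2})$. The second derivative is therefore $\mathcal I+O(H^{-1/2})$.

Average over prompts in (1) and use $M<\beta/\kappa$. For $h,h'$ in the ball,
$$\big|\partial_v^2J(h)+\beta v^\top F(h')v\big|\le q\beta\,v^\top F(h')v+\beta\cdot O(H^{-1/5}).$$
By (6), the error is at most $\epsilon\beta\,v^\top F(h')v$ once $H\ge(L/\epsilon)^C$. ∎

### A.3 Proofs of Theorem 3 and Proposition 4

*One step.* We need a local version of the rate of Taylor et al. (2018). Let $\theta^*$ maximize $J$, with $\nabla J(\theta^*)=0$. Suppose (4) holds with $F=F(\theta_t)$ on the $F$-ball about $\theta^*$ of radius $2\|\theta_t-\theta^*\|_F$. We claim that
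$$J^*-J(\theta_{t+1})\le q^2\big(J^*-J(\theta_t)\big).\tag{7}$$
Normalize so that $\theta^*=0$, $J^*=0$, $F=I$ and $\beta=1$. Then $g=J+|\cdot|^2/2$ satisfies $g(0)=0$, $\nabla g(0)=0$ and $\|\nabla^2g\|\le q$. Write $x=\theta_t$ and $p=\theta_{t+1}=\nabla g(x)$, so that $|p|\le|x|$. For $|y|,|z|\le|x|$,
$$g(z)-g(y)\ge\tfrac12\langle\nabla g(y)+\nabla g(z),z-y\rangle-\tfrac q4|z-y|^2+\tfrac1{4q}|\nabla g(z)-\nabla g(y)|^2.$$
To see this, compare the lower Taylor bound from $y$ with the upper Taylor bound from $z$ at the point $\frac{y+z}2-\frac{\nabla g(z)-\nabla g(y)}{2q}$. That point has norm at most $2|x|$.

Add the inequalities for $(y,z)=(0,p),(x,p),(0,x)$ with weights $1-q,\ q,\ q(1-q)$. The result is
$$g(p)-q^2g(x)\ge\tfrac12|p|^2-\tfrac{q^2}2|x|^2+\tfrac1{4q}|\nabla g(p)-q^2x|^2,$$
which implies (7).

*Part (i).* By (4), $J$ is strongly concave and (7) applies at every step. For tightness, take one prompt, $\pi_\theta=N(\theta,1)$ and $\xi=M\mathbf 1\{|a|>1\}$. The update is
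$$\theta_{t+1}=\bar\theta+g_\xi'(\theta_t)/\beta=\bar\theta+q\theta_t+O(\theta_t^3).$$
As $\bar\theta\to0$, we have $\theta^*/\bar\theta\to1/(1-q)$ and $\theta_T/\bar\theta\to(1-q^T)/(1-q)$. Since $J''(0)=-\beta(1-q)$, the ratio of final to initial regret tends to $q^{2T}$.

*Part (ii).* Use the coordinates $h$ and the normalization (1). By (R2), $J(h)\le M-\beta|h-\bar h|^2/L$. By (R1), $J(0)\ge-\beta L|\bar h|^2/2$. Consequently
$$\mathcal E=\{h:J(h)\ge J(0)-\beta\}\subseteq\{|h|\le2L^2\}.$$
In particular, a maximizer exists in the interior of the parameter set. If $h_t\in\mathcal E$, then (6) places the ball required for (7) inside $\{|h|\le10L^4\}$. Proposition 2 gives (7) with $q+\epsilon$, so $h_{t+1}\in\mathcal E$. Induction completes the proof.

*Proposition 4.* Draw $a,a'$ independently from $\pi_\theta(\cdot|s)$, and let $Y$ be their reward difference or its estimate from Remark 5. Then
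$$\nabla J(\theta)=\mathbb E\big[(Y-r^\beta_\theta(s,a)+r^\beta_\theta(s,a'))\,\nabla\log\pi_\theta(a|s)\big].$$
On $\{J\ge J(0)-\beta\}$, this integrand and the one defining $F$ have polynomially bounded second moments. This follows from (R1), or from Gaussian moments. Near that set, $F^{-1}$ and $\nabla J/\beta$ are polynomially bounded.

By Chebyshev's inequality, polynomially many samples compute a step accurately enough to change its objective value by at most
$$\eta'=\big(1-(q+\epsilon)^2\big)\min(\beta,\eta/2),$$
with any prescribed inverse-polynomial failure probability. The regrets then satisfy $D_{t+1}\le(q+\epsilon)^2D_t+\eta'$. The iterates stay in the same set, and reach regret $\eta$ after polynomially many steps. ∎

### A.4 The reduction

We use Smooth Label Cover as stated in Briët et al. (2015, Theorem 2.1). An instance is a regular graph $(V,E)$ with a map $P_{ev}:[n]\to[n']$ for each edge $e$ and endpoint $v$. A labeling satisfies $e=uv$ if the two labels have equal images. For all $\zeta,\nu>0$ there are constants $n,n',\omega$, with $\omega$ depending only on $\zeta$, such that it is NP-hard to distinguish:

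- **YES:** some labeling satisfies every edge;
- **NO:** every labeling satisfies less than a $\zeta$ fraction of the edges.

The instances have three further properties. Every fiber of $P_{ev}$ has size at most $\omega$. For each $v$ and $i\ne i'$, $\Pr_{e\ni v}[P_{ev}(i)=P_{ev}(i')]\le\nu$. Any $\delta|V|$ vertices span at least $\delta^2|E|/2$ edges.

Let $\mathcal H$ be the space of vectors $b=(b_v)\in(\mathbb R^n)^V$ satisfying
$$\sum_{i\in P_{eu}^{-1}(l)}b_u(i)=\sum_{i\in P_{ev}^{-1}(l)}b_v(i)\qquad\text{for all }e=uv,\ l\in[n'].$$
Call $v$ *heavy* if $b_v\ne0$ and $\|b_v\|_\infty\ge\eta|b_v|$. The next lemma is a scale-free form of the decoding argument of Briët et al.

**Lemma 12.** *For all $\eta,\delta>0$, one can choose $\zeta,\nu$ so that, in a NO instance, every $b\in\mathcal H$ has fewer than $\delta|V|$ heavy vertices.*

*Proof.* Put $\zeta=\delta^2\eta^4/64$, $N=16\omega^2/\eta^2$ and $\nu=\delta^2/(4N^2)$. Suppose at least $\delta|V|$ vertices are heavy. For each of them, let
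$$I_v=\{i:|b_v(i)|\ge\eta|b_v|/2\},\qquad I_v'=\{i:|b_v(i)|\ge\eta|b_v|/(4\omega)\}.$$
Then $|I_v|\le4/\eta^2$ and $|I'_v|\le N$. At least a fraction $\delta^2/2-\nu N^2=\delta^2/4$ of the edges $uv$ have heavy endpoints and maps that are injective on $I'_u$ and $I'_v$.

Take such an edge with $|b_u|\ge|b_v|$. The fiber containing the largest coordinate of $b_u$ has sum at least $3\eta|b_u|/4$ in absolute value. In the matching fiber at $v$, coordinates outside $I'_v$ contribute at most $\eta|b_u|/4$. That fiber therefore contains exactly one element of $I'_v$, and this element lies in $I_v$.

Choosing each label uniformly from $I_v$ satisfies the edge with probability at least $\eta^4/16$. The expected satisfied fraction is at least $\zeta$, a contradiction. ∎

**Lemma 13.** *Fix a gadget with $U>W$ and $0<\epsilon<(U-W)/2$. For Gaussian classes with its response dimension and rewards in $[0,M]$, it is NP-hard to distinguish $J^*\ge U-\epsilon$ from $J^*\le W+\epsilon$. In both cases $|J(0)-\mathbb Ef_{\xi_j}(0)|\le\epsilon$.*

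*Proof.* Since $U>W$, we have $\chi:=\mathbb E|X-m_j|^2>0$. Also $W\ge\mathbb Ef_{\xi_j}(0)\ge0$.

We may assume that the gadget is rational and its rewards are step functions. First approximate each $\xi_j$ in $L^1$ on a large cube and set it to zero outside. Then perturb the law of $(j,X)$, keeping all $m_j$ zero if they were all zero. The quadratic penalty confines the relevant $(\alpha,\lambda)$ to a compact set, where $\alpha$ is omitted if all $m_j$ vanish. So $U$ and $\mathbb Ef_{\xi_j}(0)$ change, and $W$ increases, by arbitrarily little.

The parameter is $\theta=(\alpha,b)\in\mathbb R\times\mathcal H$, with the same convention on $\alpha$. A prompt is $s=(v,j,x_1,\dots,x_n)$. Here $v$ is uniform, $j$ has its gadget law, and the $x_i$ are independent copies of $X-m_j$ given $j$. There are $O(|V|)$ prompts. The reward is $\xi_j$, and
$$A_s\theta=\alpha m_j+\sum_ib_v(i)x_i.$$
Thus $J(\theta)=\mathbb E_v\Psi(\alpha,b_v)$, where $\Psi(\alpha,b_v)=\mathbb Ef_{\xi_j}\big(\alpha m_j+\sum_ib_v(i)x_i\big)$.

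In a YES instance, take $\alpha=1$ and let $b_v$ be the basis vector of the label of $v$. This gives $J=U$.

In a NO instance, note that $\Psi(\alpha,b_v)\le M-\beta\chi|b_v|^2/2$. So $\Psi\le W$ whenever $|b_v|\ge B:=\sqrt{2M/(\beta\chi)}$. For a non-heavy vertex with $|b_v|<B$, replace the $x_i$ one at a time by Gaussians with the same covariance. The third derivatives of $f_{\xi_j}$ are bounded, so Taylor's theorem gives
$$\Psi(\alpha,b_v)\le W+K\sum_i|b_v(i)|^3\le W+K\eta B^3,$$
where $K$ depends only on the gadget. Heavy vertices contribute at most $M$ each. Lemma 12 yields $J^*\le W+K\eta B^3+\delta M$. Choose $\eta$ and $\delta$ small. ∎

### A.5 Proof of Theorem 8

Part (i) follows from Proposition 7 and Lemma 13, after decreasing $c$.

For part (ii), use the same instances. They have a single step-function reward $\xi$ and parameter space $\mathcal H$. Compute a rational orthogonal basis of $\mathcal H$ whose lengths are within a factor of two of each other. After rescaling, the objective is $\mathbb E_\rho f_\xi(\langle h,x_s\rangle)$, where $|x_s|\le1$ and $\mathbb E_\rho x_sx_s^\top\succeq I/O(|V|)$.

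Generate $H$ independent tokens $a_i\in\{\pm1\}$ with probabilities proportional to $\exp(a_i\langle\theta,x_s\rangle)$. Give the response the reward $\xi(H^{-1/2}\sum_ia_i)$. This class is $L$-regular with $L=O(|V|)$:

- the derivatives in (R1) are bounded;
- (R2) follows from the strong convexity of $\log\cosh$ on $[-1,1]$;
- the variance in (R3) is zero.

Put $h=\sqrt H\theta$. In both models, nonnegative gain forces $|h|^2=O(L)$. For $y=\langle h,x_s\rangle$, the normalized token sum has mean $y+O(|y|^3/H)$ and variance $1-O(y^2/H)$. The KL divergence from the base policy is $y^2/2+O(y^4/H)$.

By the Berry–Esseen theorem, the two objectives differ by at most $\operatorname{poly}(L)/\sqrt H$ on this ball. Taking $H$ to be a sufficiently large fixed power of $L$ preserves the gap. ∎

### A.6 Proof of Theorem 9

*Part (i).* Choose coordinates with $F=I$, and write $J(\theta)=\mathbb E_\rho f_{\xi_s}(A_s\theta)$. A maximizer satisfies $|\theta^*|\le R:=\sqrt{2M/\beta}$. Factor $A_s=B_sO_s$, with $B_s=(A_sA_s^\top)^{1/2}$ and $\|O_s\|\le1$. Let
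$$\mathcal G=\eta\mathbb Z^k\cap[-R-2\eta,R+2\eta]^k.$$
The variables of our semidefinite program are a vector $\mu$, a matrix $Q\succeq\mu\mu^\top$, and the law of a $\mathcal G$-valued variable $Y_s$ for each prompt. With $X_s=B_sY_s$, the program is
$$\max\ \mathbb E_\rho\mathbb Ef_{\xi_s}(X_s)\quad\text{subject to}\quad\mathbb EX_s=A_s\mu,\quad\mathbb EX_sX_s^\top=A_sQA_s^\top.$$
The feasible set is bounded, and uniform laws give a strictly feasible point. The objective coefficients can be estimated uniformly to within $\epsilon$ by sampling.

The choice $\mu=\theta^*$, $Q=\theta^*\theta^{*\top}+\eta^2I$ is feasible. It suffices to give $Y_s$ independent coordinates, with mean vector $O_s\theta^*$ and variances $\eta^2$. For a mean in $[0,\eta]$, the law on $\{0,\eta\}$ has variance at most $\eta^2/4$ and the law on $\{-\eta,2\eta\}$ has variance at least $2\eta^2$. A mixture has the required variance, and other means are handled by translation.

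By Lemma 1, this choice has value at least $J^*-(\beta+\kappa M)\eta^2d/2$. With $\eta$ inverse polynomial, we can therefore find in polynomial time a feasible solution of value at least $J^*-O(\epsilon)$.

This solution is a gadget whose types are the prompts. Let $G\sim N(0,Q-\mu\mu^\top)$. Then $A_s\mu$ is the mean of $X_s$, and $A_sG$ has the covariance of $X_s$. By the definition of $\Gamma_k$,
$$\sup_{\alpha,\lambda}\mathbb EJ(\alpha\mu+\lambda G)\ge J^*-\Gamma_k-O(\epsilon).$$
Rescale $\mu$ and $G$ so that $|\mu|=\mathbb E|G|^2=1$, omitting either if it vanishes. The supremum is attained in $[-R,R]^2$, where the expectation is $O(M+\beta R)$-Lipschitz. A grid of constant size containing the origin thus has a pair within $\epsilon$ of the supremum, with nonnegative expectation.

Since $J\le M$, a draw at that pair has value at least its expectation minus $\epsilon$ with probability at least $\epsilon/(M+\epsilon)$. Draw repeatedly at each grid pair and return the parameter with the largest estimated objective. Rescaling $\epsilon$ proves (i).

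*Part (ii).* We may assume $\epsilon\le\Gamma_k$. Choose a gadget with $U-W>\Gamma_k-\epsilon/4$, and apply Lemma 13 with error $\epsilon/8$. Estimating the objective of a policy with regret at most $\Gamma_k-\epsilon$ would distinguish the two cases.

*Part (iii).* The gadget $X=0$ shows $\Gamma_k\ge0$, and Proposition 7 gives the lower bound for $q>1$. If $q\le2$, take $(\alpha,\lambda)=(1,0)$ and average (3) with $x=m_j$ and $y=X$. The linear term vanishes, which gives the upper bound. If $q>2$, take $\alpha=\lambda=0$ to get $\Gamma_k\le M\le C(\kappa M-\beta)^2/M$.

*Part (iv).* A fixed point $\theta$ of (2) has $\nabla J(\theta)=0$. Average (3) over prompts with $x=A_s\theta$ and $y=A_s\theta^*$. ∎

### A.7 Proof of Proposition 10

The objective for one prompt is
$$f(x)=M\sigma(x)-\beta\,d_{\rm KL}\big(\sigma(x)\,\|\,\tfrac12\big),$$
where $d_{\rm KL}$ is the Bernoulli KL divergence. This function is bounded and has bounded variation. Its maximum, at $x^*=M/\beta$, is the tabular optimum. By symmetry, $\mathbb Ef(\lambda Z)\le M/2=f(0)$ for every $\lambda$.

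Let $X=x^*$ with probability $1-p$, and $X=-(1-p)x^*/p$ otherwise. Then $\mathbb EX=0$, and $\mathbb Ef(X)\ge f(x^*)-\epsilon$ for a small rational $p$. Use the prompts of Lemma 13, with logit $\sum_ib_v(i)x_i$.

A YES instance has value at least $\mathbb Ef(X)$. In a NO instance, the Berry–Esseen theorem and the bounded variation of $f$ bound the value at every non-heavy vertex by $f(0)+K\eta$, whatever the norm of $b_v$. Here $K$ depends only on $f$ and $p$. Lemma 12 gives $J^*\le f(0)+K\eta+\delta M$, which is at most $J(0)+\epsilon$ for small $\eta$ and $\delta$. ∎
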